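# White noise testing from a few noisy points per curve: optimal rates and designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detection of serial correlation in a functional time series when each of $n$ curves is measured at only $m$ points, with Gaussian errors. The distance from white noise is the sum of the squared Hilbert–Schmidt norms of the first $p$ autocovariance operators. Consider a bounded class of Gaussian moving average alternatives with $p\le n^\tau$, $\tau<2/3$. We show that the smallest detectable distance, optimized over all sampling designs drawn before the data are seen, has exact order
$$\frac{\sqrt p}{n}+\frac{(\sqrt{p\log n}+\log n)\log n}{nm}.$$
The first term is the rate for fully observed curves. Thus one point per curve loses only a logarithmic factor, and when $p\ge\log n$, an order of $(\log n)^{3/2}$ points is necessary and sufficient to recover the full rate. No smoothness is required. The rate is attained by a rotating panel design. The accompanying test holds its level in finite samples for noise that is conditionally symmetric, or is a martingale difference with a known bound on its conditional variance. We also find the exact rate for designs that are independent across curves, which include fixed grids and independent random sites. For autocovariances of mixed Sobolev smoothness $s\ge1$ and $p\le\sqrt n$, these designs need an order of $(n/\sqrt p)^{1/(4s)}$ points per curve.

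## 1 Introduction

The purpose of this paper is to determine how much of each curve must be measured in order to test a functional time series for white noise. Such tests are usually formulated for curves that are available in their entirety. In the time domain, they include those of Gabrys and Kokoszka (2007), Horváth et al. (2013) and Kokoszka et al. (2017). In the spectral domain, they include those of Zhang (2016) and Bagchi et al. (2018). Chang et al. (2026) treat high-dimensional vectors of curves.

Our starting point is the test of Characiejus and Rice (2020), which extends that of Hong (1996) to Hilbert spaces. They estimate the integrated Hilbert–Schmidt distance between the spectral density operator and a constant, using a lag window in order to gain power. Their theory takes whole curves as input, whereas the curves in their application are built by spline smoothing from prices at finitely many delivery dates. This raises the question of how much power is lost by discrete sampling, and how much of the loss can be avoided. For scalar series, optimal detection rates were studied by Ermakov (1994) and Guay et al. (2013).

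Discrete sampling is well understood in several other problems. Cai and Yuan (2011) found a phase transition for estimating a mean function: the rate for fully observed curves is reached once the number of points per curve exceeds a power of $n$ that depends on smoothness. Zhang and Wang (2016) give related results for covariances, and Rubín and Panaretos (2020) estimate spectral density operators from sparse data. Patilea and Saidi (2026) and Mostafaiy and Dawood (2026) study tests for the mean. In this literature the sites typically form a fixed grid, or are drawn afresh for each curve. We know of no minimax theory for white noise testing from discrete data.

In this paper we obtain matching upper and lower bounds, including logarithmic factors, for Gaussian moving average alternatives observed with Gaussian errors. Let $p\le\sqrt n$ be the number of lags and $s\ge1$ the smoothness. Among designs that are independent across curves, the phase transition occurs at $(n/\sqrt p)^{1/(4s)}$ points per curve. Our main result is that this polynomial requirement is caused by the design. Among all designs drawn in advance, the transition occurs at
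$$(\log n)^{3/2}+(\log n)^2/\sqrt p$$
points per curve. This holds for every smoothness $s\ge0$ and for $p\le n^\tau$, $\tau<2/3$.

The optimal design draws pairs of sites at random and follows the $r$th pair for a time proportional to $1/r$. The long panels detect weak correlation that is spread over the domain, and the many short panels detect stronger correlation that is confined to a small set.

Dividing effort among scales in this way goes back to Levin's work investment strategy in property testing; see Goldreich (2017) and the refinement by Berman et al. (2014). Jamieson et al. (2016) study a related search for a biased coin. Within a panel we use a split-sample statistic, in the spirit of Kim and Ramdas (2024), and calibrate it by the supermartingales of de la Peña (1999) and Bercu and Touati (2008). The lower bounds use the mixture method of Ingster and Suslina (2003); Cai and Ma (2013) apply it to covariance matrices.

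Section 2 describes the design and the test and states the results. Section 3 contains concluding remarks. The proofs are in the Appendix, after the references.

## 2 Statement of method and main results

We write $\|\cdot\|$ for the Euclidean or $L^2$ norm, $\|\cdot\|_2$ for the Hilbert–Schmidt norm and $\|\cdot\|_{\rm op}$ for the operator norm. A constant $L\ge1$ is fixed throughout. The curves $u_t(x)$, $x\in[0,1]$, are jointly measurable random functions, and we observe
$$Y_{ti}=u_t(X_{ti})+\varepsilon_{ti},\qquad 1\le t\le n,\quad 1\le i\le m,$$
together with the sites $X_{ti}$.

**Assumption 1.** The $\varepsilon_{ti}$ are independent standard normal variables. The three families $\{u_t\}$, $\{\varepsilon_{ti}\}$ and $\{X_{ti}\}$ are independent.

This assumption is always in force. A *design* is a joint law for the array $\{X_{ti}\}$. For a stationary sequence with mean zero, let
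$$\mathcal C_j(x,y)=\operatorname E[u_t(x)u_{t-j}(y)],\qquad Q_p^2=\sum_{j=1}^p\iint\mathcal C_j(x,y)^2\,dx\,dy .$$
The squared spectral distance of Characiejus and Rice (2020) equals $2Q_\infty^2$, and $p$ plays the role of their bandwidth.

### 2.1 Definition of the design and the test

For $1\le r\le n$, let
$$d_r=\frac1{10}\min\Big\{n,\ \frac{nm}{r(1+\log n)}\Big\},\qquad N_r=\lfloor d_r\rfloor .$$
Panel $r$ occupies $5N_r$ consecutive periods $t$ in one column $i$ of the array. Each panel has length at most $n/2$, and the lengths sum to at most $nm/2$. The panels therefore fit if each in turn is appended to the least occupied column. Unused positions are filled arbitrarily.

Panel $r$ receives two sites $\xi_r$ and $\zeta_r$, and all these sites are independent and uniform on $[0,1]$. In each period of the panel, an independent fair coin decides which of its two sites is measured. We call this the *panel design*. It does not depend on $p$.

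Fix a panel with $N=N_r\ge1$, number its periods $1,\dots,5N$, and write $Y_t$ for its measurements. Put $(A_t,B_t)=(Y_t,0)$ if the coin selects $\xi_r$, and $(A_t,B_t)=(0,Y_t)$ otherwise. With $q=\min(p,N)$ and $V_t=(B_{t-1},\dots,B_{t-q})$, define
$$Z=\sum_{t=N+1}^{2N}A_tV_t,\qquad Z'=\sum_{t=4N+1}^{5N}A_tV_t,\qquad w=Z/\|Z\|,$$
where $w=0$ if $Z=0$, and
$$S_r=\langle w,Z'\rangle,\qquad W_r=\sum_{t=4N+1}^{5N}(A_t^2+L+1)\langle w,V_t\rangle^2 .$$
The product $\langle Z,Z'\rangle$ is a split-sample form of the lag-window statistic with truncated kernel, computed at one pair of sites.

For a level $\alpha\in(0,1)$, let $\lambda_r=\log(2r^2/\alpha)$. The *panel test* rejects if, for some $r$ with $N_r\ge1$,
$$S_r\ge\sqrt{\lambda_rN_r}\Big(1+\frac{W_r}{2N_r}\Big).\tag{1}$$

We use the following conditions under the null and the alternative, respectively.

**Assumption 2.** For each $t$ and $x$, the conditional law of $u_t(x)$ given the earlier curves either is symmetric about zero, or has mean zero and variance at most $L$.

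**Assumption 3.** The sequence $\{u_t\}$ is strictly stationary with mean zero, and the following hold.

1. For all $x$ and all finite real sequences $(a_t)$, $\operatorname{Var}\sum_ta_tu_t(x)\le L\sum_ta_t^2$.
2. For all $x$ and $y$, $\sum_{j\ge1}j\,\mathcal C_j(x,y)^2\le L$.
3. Either $\{u_t\}$ is Gaussian, or it has finite fourth moments and satisfies both of the following. First, for all $x_0,\dots,x_3$,
$$\sum_{h_1,h_2,h_3}\big|\operatorname{cum}\big(u_0(x_0),u_{h_1}(x_1),u_{h_2}(x_2),u_{h_3}(x_3)\big)\big|\le L .$$
Second, the absolute regularity coefficients of every pair $\{(u_t(x),u_t(y))\}_t$ are bounded by one fixed sequence $\kappa_h\to0$.

Let $\ell(\lambda)=\sqrt{p\lambda}+\lambda$.

**Theorem 1.** *Let $n\ge2$ and $m,p\ge1$, and use the panel design.*

*(a) Under Assumption 2, the panel test rejects with probability at most $\alpha$.*

*(b) For each $\beta\in(0,1)$ there is a constant $C$, depending only on $\beta$, $L$ and $(\kappa_h)$, such that under Assumption 3 the test rejects with probability at least $1-\beta$ whenever*
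$$Q_p^2\ge C\Big\{\frac{\ell(\lambda_1)}{n}+\frac{\ell(\lambda_n)\log n}{nm}\Big\}.\tag{2}$$

*Remark 1.* Neither assumption involves continuity in $x$. The theorem and its proof are unchanged if $[0,1]$ is replaced by any probability space, so (2) does not depend on the dimension of the domain.

*Remark 2.* Part (a) requires no stationarity, and in the symmetric case it requires no moments. It covers functional GARCH processes with symmetric innovations, for which Characiejus and Rice (2020) report that their test rejects too often.

*Remark 3.* When $m\le\log n$, no bandwidth has to be chosen. Apply the test with $p=2^k$ at level $\alpha/\{2(k+1)^2\}$ for $0\le k\le\lceil\log_2n\rceil$, and reject if any of these tests rejects. The total level is at most $\alpha$. For fixed $\alpha$, every $\lambda_r$ that occurs is $O(\log n)$. The combined test therefore has power $1-\beta$ as soon as $Q_p^2\ge C'\ell(\log n)\log n/(nm)$ for some $p\le n$.

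### 2.2 Optimality among all designs

Let $e_1=1$, $e_{2k}(x)=\sqrt2\cos2\pi kx$ and $e_{2k+1}(x)=\sqrt2\sin2\pi kx$. Let $c_{jab}$ be the coefficient of $e_a(x)e_b(y)$ in $\mathcal C_j$. For $s\ge0$, let $\mathcal G(p,s)$ be the class of Gaussian sequences that satisfy Assumption 3, have $\mathcal C_j=0$ for $j>p$, and obey
$$\sum_{j=1}^p\sum_{a,b\ge1}(ab)^{2s}c_{jab}^2\le L.\tag{3}$$

For $s=0$, condition (3) follows from Assumption 3. For $s>0$, it is the smoothness that autocovariances inherit from smooth curves. Indeed, let $f_a$ be the spectral density of $\{\langle u_t,e_a\rangle\}$. By the Cauchy–Schwarz inequality, (3) holds if $2\pi\sum_aa^{2s}f_a\le\sqrt L$ at every frequency.

Let $\mathcal N$ be the class of independent and identically distributed sequences with mean zero and $\sup_x\operatorname Eu_t(x)^2\le L$. Say that $\rho^2$ is *detectable* if some test has type I error at most $1/4$ on $\mathcal N$ and type II error at most $1/4$ on $\{u\in\mathcal G(p,s):Q_p^2\ge\rho^2\}$. Let $\rho^2_{\rm all}$ be the infimum of the values that are detectable under some design. Let $\rho^2_{\rm full}$ be the corresponding infimum when the whole curves are observed without error.

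**Theorem 2.** *Fix $s\ge0$ and $0<\tau<2/3$. For all sufficiently large $n$, uniformly in $m\ge1$ and $1\le p\le n^\tau$,*
$$\rho^2_{\rm full}\asymp\frac{\sqrt p}{n},\qquad \rho^2_{\rm all}\asymp\frac{\sqrt p}{n}+\frac{(\sqrt{p\log n}+\log n)\log n}{nm}.$$
*The implied constants depend only on $s$, $\tau$ and $L$. The panel design and test attain the second rate.*

The rate does not involve $s$. Knowing that the alternative has any fixed number of derivatives does not even reduce the logarithmic factors.

### 2.3 Designs that are independent across curves

Call a design *independent* if the rows $(X_{t1},\dots,X_{tm})$, $1\le t\le n$, are independent. The rows may have arbitrary and different laws, so every deterministic design is independent. Define $\rho^2_{\rm ind}$ in the same way as $\rho^2_{\rm all}$, using independent designs only.

**Theorem 3.** *Fix $s\ge1$. For all sufficiently large $n$, uniformly in $m\ge1$ and $1\le p\le\sqrt n$,*
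$$\rho^2_{\rm ind}\asymp\frac{\sqrt p}{n}+\Big\{\frac{\sqrt p}{nm}\Big(1+\frac{\sqrt{\log n}}{m}\Big)\Big\}^{4s/(4s+1)}.$$
*The implied constants depend only on $s$ and $L$. The rate is attained by independent uniform sites.*

*Remark 4.* Under the conditions of Theorem 3, the two theorems give the number of points per curve that is needed to match full observation:
$$\rho^2_{\rm ind}=O(\rho^2_{\rm full})\iff m\gtrsim(n/\sqrt p)^{1/(4s)},$$
$$\rho^2_{\rm all}=O(\rho^2_{\rm full})\iff m\gtrsim(\log n)^{3/2}+(\log n)^2/\sqrt p .$$
The improvement requires sites that are both random and dependent over time.

## 3 Conclusion

We have determined, up to constants, the cost of discrete noisy sampling for white noise testing against bounded classes of Gaussian moving averages. In the ranges of Theorems 2 and 3, independent designs need polynomially many points per curve to match full observation. The panel design needs only polylogarithmically many, and no design drawn in advance does better in order. Its guarantees extend to the non-Gaussian sequences of Assumptions 2 and 3.

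The gain is available only when the investigator can choose the sites. We have not optimized the constants or examined the test numerically. The lower bounds do not cover designs that react to earlier measurements, and the level guarantee does not cover uncorrelated sequences outside Assumption 2.

# Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$, $m$, $p$ or the design.

## A Proof of Theorem 1

Put $g(x,y)=\sum_{j=1}^p\mathcal C_j(x,y)^2$. Under Assumption 3 we have $g\le L$ and $\iint g=Q_p^2$. We first analyze a single panel.

**Lemma 1.** *Let Assumption 3 hold. There is a constant $C_1\ge3L$, depending only on $\beta$, $L$ and $(\kappa_h)$, with the following property. If $N_r\,g(x,y)\ge C_1\ell(\lambda_r)$, then, given $(\xi_r,\zeta_r)=(x,y)$, inequality (1) holds with probability at least $1-\beta/2$.*

*Proof.* We drop the index $r$ and write $g=g(x,y)$. Since $\lambda\ge\log2$, we have $Ng\ge2L$ and $N\ge C_1(\log2)/L$. Both $Z$ and $Z'$ have mean $\mu=(N/4)(\mathcal C_j(x,y))_{j\le q}$. By Assumption 3.2, the lags beyond $N$ contribute at most $L/N\le g/2$ to $g$. Hence
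$$\|\mu\|^2\ge N^2g/32\ge(C_1/32)N\ell(\lambda).\tag{4}$$

*Step 1: second moments.* Let $y_t=u_t(x)+\varepsilon_t$ and $y'_t=u_t(y)+\varepsilon_t$. For any finite matrix $M$,
$$\operatorname{Var}\sum_{t,k}M_{tk}y_ty'_k\le\{2(L+1)^2+L\}\|M\|_2^2.\tag{5}$$
To see this, expand the variance into two products of covariances and a fourth cumulant. The covariance and cross-covariance matrices have operator norm at most $L+1$, which bounds the first two terms. The cumulants form a symmetric matrix, indexed by pairs $(t,k)$, whose absolute row sums are at most $L$. This bounds the third term.

Let $v\in\mathbb R^q$ be a fixed unit vector, and let $\chi_t\in\{0,1\}$ be the coins. Then
$$\langle v,Z\rangle=\sum_{t=N+1}^{2N}\sum_{j\le q}v_j\chi_t(1-\chi_{t-j})y_ty'_{t-j}.$$
By (5), its variance given the coins is at most $CN$. Changing one of the $2N$ coins changes its conditional mean by at most $2\sum_j|v_j\mathcal C_j(x,y)|\le2\sqrt L$. The Efron–Stein inequality then shows that the conditional mean has variance at most $CN$. Thus
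$$\operatorname{Cov}Z=\operatorname{Cov}Z'\preceq CN\,I.\tag{6}$$
Applying (5) to a matrix with one row, together with Assumption 3.1, also gives
$$\operatorname E\big[(A_t^2+L+1)\langle v,V_t\rangle^2\big]\le C.\tag{7}$$

*Step 2: independent stretches.* The statistics use only the coins and measurements in periods $1,\dots,2N$ and $3N+1,\dots,5N$. Let $P$ be the joint law of these two stretches, and let $\tilde P$ be the product of their marginal laws. Under $\tilde P$, the vector $w$ is independent of the second stretch.

Fix $\eta\in(0,1)$. By (6), (7) and Markov's inequality, there is $C_2=C_2(\eta,L)$ such that, with $\tilde P$-probability at least $1-\eta$,
$$|\langle\mu,Z-\mu\rangle|\le C_2\|\mu\|\sqrt N,\qquad \|Z-\mu\|\le C_2\sqrt{Np},$$
$$|\langle w,Z'-\mu\rangle|\le C_2\sqrt N,\qquad W\le C_2N .$$
For large $C_1$, (4) gives $\|\mu\|\ge2C_2\sqrt N$. On the above event we then have
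$$S\ge\frac{\|\mu\|^2/2}{\|\mu\|+C_2\sqrt{Np}}-C_2\sqrt N\ge\frac14\min\Big\{\|\mu\|,\frac{\|\mu\|^2}{C_2\sqrt{Np}}\Big\}-C_2\sqrt N .$$
By (4), the minimum is at least $\sqrt{N\lambda}\,\min\{(C_1/32)^{1/2},\,C_1/(32C_2)\}$. So (1) holds on this event once $C_1$ is large in terms of $C_2$. If $F$ denotes the event that (1) fails, then $\tilde P(F)\le\eta$.

*Step 3: dependent stretches.* In the absolutely regular case, $P(F)\le\eta+\kappa_N$. This is at most $\beta/2$ for small $\eta$ and large $C_1$, because $N\ge C_1(\log2)/L$.

In the Gaussian case, condition on the coins. The measurements in the two stretches have a covariance matrix $\Sigma$ with $I\preceq\Sigma\preceq(2L+1)I$. Under $\tilde P$ it is replaced by its block diagonal part $\Sigma_0$. The eigenvalues $\sigma_i$ of $\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$ are at least $1/(2L+1)$, so the Kullback–Leibler divergence is
$$\tfrac12\sum_i(\sigma_i-1-\log\sigma_i)\le C\|\Sigma-\Sigma_0\|_2^2\le C\sum_{x',y'\in\{x,y\}}\sum_{h\ge1}h\,\mathcal C_h(x',y')^2\le C .$$
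Here we used that at most $h$ pairs of periods, one from each stretch, lie at distance $h$. Averaging over the coins gives $\mathrm{KL}(P\,\|\,\tilde P)\le C$. The data processing inequality for the event $F$ then yields
$$P(F)\le\frac{C+\log2}{\log(1/\eta)},$$
which is at most $\beta/2$ for small $\eta$. ∎

*Proof of Theorem 1.* (a) Condition on all sites and coins, and fix a panel. Given the earlier curves and errors, $A_t$ either is symmetric, or has mean zero and variance at most $L+1$. For any predictable $h_t$, it follows that
$$\operatorname E\big[\exp\{h_tA_t-h_t^2(A_t^2+L+1)/2\}\mid\text{past}\big]\le1 .$$
In the symmetric case, use $\cosh z\le e^{z^2/2}$. In the other case, use $e^{z-z^2/2}\le1+z+z^2/2$, which holds because the left side has second derivative less than one.

Take $h_t=h\langle w,V_t\rangle$ for $4N_r<t\le5N_r$, with $h=(\lambda_r/N_r)^{1/2}$. Iterating gives $\operatorname E\exp(hS_r-h^2W_r/2)\le1$. Inequality (1) states that this exponent is at least $\lambda_r$, so it has probability at most $e^{-\lambda_r}$. Finally, $\sum_re^{-\lambda_r}\le\alpha\pi^2/12\le\alpha$.

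(b) Let $R$ be the expression in braces in (2). Since $\lambda_r\le3r\lambda_1$, $\lambda_r\le\lambda_n$ and $1+\log n\le3\log n$, we have
$$\ell(\lambda_r)/d_r\le30\,rR .$$
Put $\gamma=60C_1R$, and call panel $r$ *good* if $g(\xi_r,\zeta_r)\ge r\gamma$. A good panel satisfies $d_r\,g(\xi_r,\zeta_r)\ge2C_1\ell(\lambda_r)$. As $g\le L$, this forces $d_r\ge1$, so $N_r\ge d_r/2$ and Lemma 1 applies.

The events that the panels are good are independent. Moreover $g/\gamma\le n$, because $R\ge(\log2)/n$. Hence
$$\sum_{r=1}^n\operatorname P(\text{panel }r\text{ is good})=\iint\lfloor g/\gamma\rfloor\ge Q_p^2/\gamma-1 .$$
The probability that no panel is good is therefore at most $\exp(1-Q_p^2/\gamma)$. This is at most $\beta/2$ when the constant in (2) is large. Condition on all the pairs $(\xi_r,\zeta_r)$ and apply Lemma 1 to the first good panel. ∎

## B Auxiliary lemmas for the lower bounds

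Each lower bound uses a sequence in $\mathcal N$ and a prior that gives mass $1-o(1)$ to $\{u\in\mathcal G(p,s):Q_p^2\ge c\rho^2\}$. The prior may depend on the law of the sites. If the two resulting laws of the data are within total variation distance $1/4$, then the two maximal errors of any test sum to at least $3/4-o(1)$. In that case $c\rho^2$ is not detectable.

Below, $z$ and $z'$ are independent vectors of independent uniform signs.

**Lemma 2.** *(a) If $\|A\|_2\le1/2$, then $\operatorname E\exp(z^\top Az')\le\exp(\|A\|_2^2)$.*

*(b) Let $T_k$ be trigonometric polynomials of degree at most $n$ in at most two variables, with $\sum_k|T_k|^2\le b$ everywhere. Then $\sup|\sum_kz_kT_k|^2\le Cb\log n$ with probability at least $1-n^{-3}$.*

*Proof.* (a) By $\cosh x\le e^{x^2/2}$, the expectation does not decrease when $z$, and then $z'$, is replaced by a standard normal vector. The resulting value is $\det(I-AA^\top)^{-1/2}\le\exp(\|A\|_2^2)$.

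(b) By Bernstein's inequality for derivatives, the supremum of the modulus is at most twice its maximum on a grid of $O(n^2)$ points. Apply Hoeffding's inequality at each grid point. ∎

**Lemma 3.** *Let $B_k$ be symmetric $d\times d$ matrices, and put*
$$\Delta_z=\sum_kz_kB_k,\qquad G=(\operatorname{tr}B_kB_l)_{k,l},\qquad \sigma^2=\Big\|\sum_kB_k^2\Big\|_{\rm op},$$
$$\iota=\sigma^2(1+\operatorname{tr}G)\log(2d).$$
*Let $P_z$ be probability laws that equal $N(0,I+\Delta_z)$ except for a set of $z$ of probability $\pi_0$. Then*
$$d_{\rm TV}\big(\operatorname E_zP_z,\,N(0,I)\big)\le C(\|G\|_2+\iota^{1/16})+\pi_0 .$$

*Proof.* We may assume that $\|G\|_2\le1$ and that $\iota$ is positive and small. Theorem 4.1.1 of Tropp (2015) states that $\operatorname E\|\Delta_z\|_{\rm op}\le\{2\sigma^2\log(2d)\}^{1/2}$. Also $\operatorname E\|\Delta_z\|_2^2=\operatorname{tr}G$. By Markov's inequality, the set
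$$\mathcal E=\big\{z:\ \|\Delta_z\|^2_{\rm op}\le\iota^{-1/4}\sigma^2\log(2d),\ \ \|\Delta_z\|_2^2\le\iota^{-1/4}(1+\operatorname{tr}G)\big\}$$
has probability at least $1-C\iota^{1/8}$. For $z,z'\in\mathcal E$ we have $\|\Delta_z\|^2_{\rm op}\le\iota^{3/4}$ and $\|\Delta_z\Delta_{z'}\|_2^2\le\iota^{1/2}$.

For $z\in\mathcal E$, let $f_z$ be the density of $N(0,I+\Delta_z)$ relative to $N(0,I)$. Write $\operatorname E_0$ for expectation under $N(0,I)$. A Gaussian integral and the power series of the logarithm give, for $z,z'\in\mathcal E$,
$$\operatorname E_0f_zf_{z'}=\det(I-\Delta_z\Delta_{z'})^{-1/2}\le\exp\big(\tfrac12z^\top Gz'+\iota^{1/2}\big).$$
For $f=\operatorname E_z[1_{\mathcal E}f_z]$, Lemma 2(a) yields
$$\operatorname E_0(f-1)^2\le\exp(\|G\|_2^2/4+\iota^{1/2})-1+2\operatorname P(\mathcal E^c)\le C(\|G\|_2^2+\iota^{1/8}).$$
The claim follows from the Cauchy–Schwarz inequality, after adding the probabilities of $\mathcal E^c$ and of the exceptional set. ∎

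**Lemma 4.** *Consider one of the following three settings.*

*(I) The whole curves are observed, $s\ge0$ and $p\le n^\tau$ with $\tau<2/3$. Put $K=1$, $J=\{(1,1)\}$ and $m_*=1$.*

*(II) The design is independent, $s\ge1$, $p\le\sqrt n$ and $m\le(n/\sqrt p)^{1/(4s)}$. Put*
$$K=\lfloor(nm/\sqrt p)^{2/(4s+1)}\rfloor,\qquad J=\{(a,1):a\le K\},\qquad m_*=m .$$

*(III) The design is independent, $s\ge1$, $p\le\sqrt n$ and $m\le\sqrt{\log n}$. Put*
$$K=\lfloor(nm^2/\sqrt{p\log n})^{2/(4s+1)}\rfloor,\qquad J=\{(a,b):ab\le K\},\qquad m_*=m^2 .$$

*Then, for some $c>0$ and all large $n$, the value $c\sqrt{p|J|}/(nm_*)$ is not detectable.*

*Proof.* Let $\rho^2=c_0\sqrt{p|J|}/(nm_*)$, where $c_0$ is small, and define $\delta$ by $\delta^2p|J|=\rho^2$. In all three settings,
$$\frac{p|J|\log n}{n}\to0,\qquad (p+K^{3/2})\rho^2\log n\to0,\qquad K^{2s}\rho^2\le Cc_0.\tag{8}$$
In (I) this is immediate. In (II) and (III) it follows from
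$$n^c\le K\le(n/\sqrt p)^{1/2},\qquad |J|\le CK\log n,\qquad \rho^2\asymp c_0K^{-2s}\le Cn^{-3/5}\log n,$$
where in (III) we use $|J|\asymp K\log n$.

*Step 1: the null.* Let $\Lambda=\operatorname{diag}(a^{-3/2}/20)_{a\le K}$ and $u_t=\sum_{a\le K}U_{ta}e_a$, where the $U_t$ are independent $N(0,\Lambda)$ vectors. The pointwise variance is at most $2\operatorname{tr}\Lambda<1/2$, so this sequence is in $\mathcal N$.

In (II) and (III), let $E_t$ be the $m\times K$ matrix with entries $e_a(X_{ti})$. Given the sites, we whiten row $t$ of the data by $(I+E_t\Lambda E_t^\top)^{-1/2}$, and put
$$F_t=(I+E_t\Lambda E_t^\top)^{-1/2}E_t .$$
Every column of $F_t$ has squared norm at most $2m$, and the first has squared norm at most $1/\Lambda_{11}=20$. In (I) the data are the scalars $U_t$, and whitening multiplies them by $F_t=\sqrt{20}$.

Identify $\mathbb R^J$ with the $K\times K$ matrices supported on $J$, and define the linear map $\Phi_{tj}(A)=F_tAF_{t-j}^\top$ on this space. In each setting,
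$$\|\Phi_{tj}\|_2^2\le Cm_*|J|.\tag{9}$$
Let $H_j=\sum_{t=j+1}^n\Phi_{tj}^*\Phi_{tj}$. By (9), $\operatorname{tr}H_j\le Cnm_*|J|$. Hence $\operatorname EH_j$ has $\lceil|J|/2\rceil$ orthonormal eigenvectors $A_{jl}$ whose eigenvalues are at most $Cnm_*$.

*Step 2: the prior.* Put $c_j=\delta\sum_lz_{jl}A_{jl}$ for $1\le j\le p$. The alternative is the Gaussian sequence with $\operatorname EU_tU_t^\top=\Lambda$ and $\operatorname EU_tU_{t-j}^\top=c_j$, and with no correlation beyond lag $p$.

Apply Lemma 2(b) to each entry of $\hat c(\omega)=\sum_{j=1}^pc_je^{-\mathbf ij\omega}$ and to each kernel $\mathcal C_j$. With probability $1-o(1)$,
$$\sup_\omega\|\hat c(\omega)\|_2^2\le C\rho^2\log n,\qquad\sup_{x,y}\sum_{j\le p}\mathcal C_j(x,y)^2\le C\rho^2\log n .$$
Since $ab\le K$ on $J$, (8) gives $\sup_\omega\|\Lambda^{-1/2}\hat c(\omega)\Lambda^{-1/2}\|_2\to0$. Therefore
$$0\preceq\Lambda+\hat c(\omega)+\hat c(\omega)^*\preceq2\Lambda .$$
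So the sequence exists and satisfies Assumption 3.1. Assumption 3.2 and condition (3) also follow from (8) when $c_0$ is small, and $Q_p^2\ge\rho^2/2$. For the remaining values of $z$, we use the null sequence.

*Step 3: comparison.* Given the sites, the whitened data have covariance $I+\sum_{j,l}z_{jl}B_{jl}$, of dimension $d\le n^2$. Here $B_{jl}=\delta(P_{jl}+P_{jl}^\top)$, and the only nonzero blocks of $P_{jl}$ are $\Phi_{tj}(A_{jl})$, in positions $(t,t-j)$.

We have $B_{jl}^2\preceq2\delta^2(P_{jl}P_{jl}^\top+P_{jl}^\top P_{jl})$, and the right side is block diagonal. Sum over $j$ and $l$, and bound each block by its trace using (9). In the notation of Lemma 3, this gives $\sigma^2\le Cm_*\rho^2$.

The matrix $G$ is block diagonal, with blocks $2\delta^2(\langle A_{jl},H_jA_{jl'}\rangle)_{l,l'}$. Thus $\operatorname{tr}G\le Cnm_*\rho^2$, and
$$\iota\le Cp|J|(\log n)/n\to0 .$$

The summands of $H_j$ with indices $t$ and $t'$ are independent unless $|t-t'|\in\{0,j\}$. By (9), $\operatorname E\|H_j-\operatorname EH_j\|_2^2\le Cnm_*^2|J|^2$. As $|J|\le n$,
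$$\operatorname E\|G\|_2^2\le C\delta^4p\,\big(n^2m_*^2|J|+nm_*^2|J|^2\big)\le Cc_0^2 .$$
Apply Lemma 3 given the sites, and then average over them. The total variation distance is at most $Cc_0+o(1)$, which is below $1/4$ for small $c_0$ and large $n$. ∎

## C Proof of Theorem 2

Theorem 1 with $\alpha=\beta=1/4$ gives the upper bound on $\rho^2_{\rm all}$. An observer of the whole curves can simulate any design with any $m$. Hence $\rho^2_{\rm full}\le\rho^2_{\rm all}$, and taking $m$ large gives $\rho^2_{\rm full}\le C\sqrt p/n$. Lemma 4(I) gives $\rho^2_{\rm full}\ge c\sqrt p/n$.

Write $\ell=\ell(\log n)$. It remains to prove that $\rho^2_{\rm all}\ge c\,\ell\log n/(nm)$. Fix an arbitrary design. The idea is to consider about $\log n$ degrees of sparsity for the alternative, and to show that the design must neglect one of them.

*Step 1: a family of priors.* Choose $\nu>0$ with
$$\nu<1-3\tau/2,\qquad(2\lceil s\rceil+2)\nu<1/3 .$$
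Put $K=\lceil n^\nu\rceil$ and $\rho^2=c_0\ell\log n/(nm)$, where $c_0\le1$ is chosen below. Let $\varphi\ne0$ be a smooth function with compact support in $(0,1)$, with $|\varphi|\le1$ and $\int\varphi=0$. Then $\varphi_k(x)=\varphi(Kx-k+1)$ is supported in the $k$th of $K$ equal cells.

Let $M$ be a power of two in $[K^{0.8},K^{0.9}]$, and define $\delta$ by $p\delta^2=M\rho^2$. Draw independent Bernoulli$(1/M)$ variables $b_k$ and independent signs $z_{jk}$. With independent standard normal variables $v_t$, set
$$\theta_j(x)=\delta\sum_{k\le K}b_kz_{jk}\varphi_k(x),\qquad u_t(x)=\tfrac12v_t+\sum_{j=1}^p\theta_j(x)v_{t-j}.$$
The null sequence is $u_t(x)=v_t/2$.

We check that this prior concentrates on the required class, uniformly in $M$. Since $\int\varphi=0$, we have $\int\mathcal C_j(x,y)\,dy=\theta_j(x)/2$. Also $\sum_kb_k\ge K/(2M)$ with probability $1-o(1)$. On that event,
$$Q_p^2\ge\tfrac14\sum_j\|\theta_j\|^2\ge\|\varphi\|^2\rho^2/8 .$$

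Let $\hat\theta_\omega=\sum_j\theta_je^{-\mathbf ij\omega}$. By Lemma 2(b), with probability $1-o(1)$, the coefficient of every $\varphi_k$ in every $\hat\theta_\omega$ has modulus at most $\epsilon$, where
$$\epsilon^2=CM\rho^2\log n\le n^{\nu+\tau/2-1+o(1)} .$$
The transfer function $\frac12+\hat\theta_\omega(x)$ is then bounded by one, which gives Assumption 3.1.

The kernels $\mathcal C_j(x,y)$, $j\ge1$, are Fourier coefficients of
$$\tfrac12\hat\theta_\omega(x)+\tfrac12\overline{\hat\theta_\omega(y)}+\hat\theta_\omega(x)\overline{\hat\theta_\omega(y)} .$$
By Parseval's identity, $\sum_jj\,\mathcal C_j(x,y)^2\le4p\epsilon^2\to0$, which gives Assumption 3.2. Differentiating $\lceil s\rceil$ times shows that
$$\sum_aa^{2s}|\langle\hat\theta_\omega,e_a\rangle|^2\le CK^{2\lceil s\rceil}\epsilon^2\to0 .$$
The weight $(ab)^{2s}$ factorizes, so Parseval's identity also gives (3).

*Step 2: choice of $M$.* Let $n_k$ be the number of pairs $(t,i)$ with $X_{ti}$ in cell $k$, and put $B=\nu\ell/(10\rho^2)$. Call cell $k$ *busy* if $n_k>B/M$. Summing a geometric series over the powers of two $M$ gives
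$$\sum_M\frac{\#\{k:n_k>B/M\}}{M}\le\sum_k\frac{2n_k}{B}\le\frac{2nm}{B}=\frac{20c_0\log n}{\nu}.$$
There are at least $c\nu\log n$ admissible values of $M$. If $c_0$ is small in terms of $\nu$, one of them therefore satisfies
$$\operatorname E\,\#\{\text{busy cells}\}\le M/10 .$$
Fix this value of $M$. It depends only on the law of the sites.

The probability that some busy cell has $b_k=1$ is at most $1/10$. We may thus set $b_k=0$ in all busy cells, at a cost of $1/10$ in total variation.

*Step 3: the other cells.* Condition on the sites and on the sequence $(v_t)$, which have the same joint law under both hypotheses. Put $\mathbf v_t=(v_{t-1},\dots,v_{t-p})^\top$ and
$$n_{tk}=\sum_i\varphi_k(X_{ti})^2\le m,\qquad G_k=\sum_tn_{tk}\mathbf v_t\mathbf v_t^\top=\Big(\sum_tn_{tk}\Big)I+R_k .$$
The measurements in different cells are conditionally independent, and in each cell they follow a Gaussian location mixture. The conditional $\chi^2$ divergence from the null therefore satisfies
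$$1+\chi^2=\prod_{k\text{ not busy}}\Big\{1+M^{-2}\big(\operatorname E_{z,z'}e^{\delta^2z^\top G_kz'}-1\big)\Big\}.\tag{10}$$

Given the sites, each entry of $R_k$ has mean zero and variance at most $2\sum_tn_{tk}^2\le2mn_k$. Hence
$$\operatorname E\sum_k\delta^4\|R_k\|_2^2\le2p^2\delta^4nm^2=\frac{2c_0^2M^2\ell^2(\log n)^2}{n}\to0,$$
because $2\nu+\tau<1$. With probability $1-o(1)$, then, $\delta^2\|R_k\|_2\le1/4$ for every $k$.

In a cell that is not busy, $\delta^2\sum_tn_{tk}\le\delta^2B/M=\nu\ell/(10p)$. The Cauchy–Schwarz inequality and Lemma 2(a) give
$$\operatorname E_{z,z'}e^{\delta^2z^\top G_kz'}\le2\Big(\cosh\frac{\nu\ell}{5p}\Big)^{p/2}\le2\exp\Big(\min\Big\{\frac{\nu\ell}{10},\frac{\nu^2\ell^2}{100p}\Big\}\Big)\le2K^{0.2}.$$
The last step uses $\ell\le2\log n$ when $p\le\log n$, and $\ell^2\le4p\log n$ otherwise.

By (10) and $M\ge K^{0.8}$, we obtain $\chi^2\le\exp(2K^{-0.4})-1\to0$. The total variation distance between the null and the original mixture is therefore at most $1/10+o(1)$, uniformly over designs. So $\|\varphi\|^2\rho^2/8$ is not detectable under any design. ∎

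## D Proof of Theorem 3

Put
$$R=\frac{\sqrt p}{nm}\Big(1+\frac{\sqrt{\log n}}{m}\Big).$$

*Lower bound.* Lemma 4(I) gives the term $\sqrt p/n$. If $m>(n/\sqrt p)^{1/(4s)}$, then $R^{4s/(4s+1)}\le C\sqrt p/n$ and nothing more is needed. Otherwise, apply Lemma 4(II) when $m>\sqrt{\log n}$, and Lemma 4(III) when $m\le\sqrt{\log n}$. In both cases the resulting bound has order $K^{-2s}\asymp R^{4s/(4s+1)}$.

*Upper bound.* Let all the sites be independent and uniform. Put
$$K=\lceil\min\{R^{-2/(4s+1)},n\}\rceil,\qquad J=\{(a,b):ab\le K\},\qquad N=\lfloor n/5\rfloor .$$
Then $|J|\le CK\log n$, and $N\ge p$ for large $n$. For $a\le K$, write
$$\hat U_{ta}=\frac1m\sum_iY_{ti}e_a(X_{ti})=U_{ta}+D_{ta},\qquad U_{ta}=\langle u_t,e_a\rangle .$$
For $j\le p$ and $(a,b)\in J$, let $Z_{jab}=\sum_{t=N+1}^{2N}\hat U_{ta}\hat U_{t-j,b}$. Define $Z'$ in the same way from $4N<t\le5N$.

On $\mathcal N$ and on $\mathcal G(p,s)$, the vectors $Z$ and $Z'$ are independent and identically distributed, with mean $\mu=N(c_{jab})$. We claim that their covariance matrix $\Gamma$ satisfies
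$$\|\Gamma\|_2\le CnT,\qquad T=\sqrt p\,\Big(1+\frac{\sqrt K}{m}+\frac{\sqrt{|J|}}{m^2}\Big).\tag{11}$$

Split $Z$ into its $UU$, $DU$, $UD$ and $DD$ parts. In the positive semidefinite order, $\Gamma$ is at most four times the sum of their covariance matrices. The Hilbert–Schmidt norm is monotone in that order and under compression, so we may treat the parts separately.

Let $c_h=\operatorname EU_tU_{t-h}^\top$ for $h\in\mathbb Z$. In both classes, the kernel $\sum_h\mathcal C_h(x,y)e^{-\mathbf ih\omega}$ is positive semidefinite with diagonal at most $L$. It is therefore bounded by $L$, and
$$\sup_\omega\Big\|\sum_hc_he^{-\mathbf ih\omega}\Big\|_2\le L,\qquad\sum_h\|c_h\|_2^2\le L^2.\tag{12}$$

*The $UU$ part.* The relevant fourth cumulants vanish in both classes. The entry with indices $(j,a,b)$ and $(k,a',b')$ is thus
$$\sum_h(N-|h|)_+\big\{c_h(a,a')\,c_{h-j+k}(b,b')+c_{h+k}(a,b')\,c_{h-j}(b,a')\big\}.$$
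By (12) and Parseval's identity, any finite sequence of matrices $G_h$ satisfies
$$\sum_{j\in\mathbb Z}\Big\|\sum_hG_h\otimes c_{h-j}\Big\|_2^2\le L^2\sum_h\|G_h\|_2^2 .$$
Apply this to each of the two terms for fixed $k$, and then sum over $k\le p$. The covariance matrix of this part has Hilbert–Schmidt norm at most $Cn\sqrt p$.

*The $DD$ part.* Given the curves, the $D_t$ are independent and centered. For $f=\sum_{a\le K}f_ae_a$,
$$\operatorname E\Big[\Big(\sum_af_aD_{ta}\Big)^2\,\Big|\,u\Big]\le\frac1m\int f(x)^2\{u_t(x)^2+1\}\,dx.\tag{13}$$
Products $D_{ta}D_{t-j,b}$ with different $(t,j)$ are conditionally uncorrelated. Moreover $\operatorname E[(u_t(x)^2+1)(u_{t-j}(y)^2+1)]\le C$, by independence on $\mathcal N$ and by Gaussianity on $\mathcal G(p,s)$. Applying (13) to both factors bounds the covariance matrix by $(Cn/m^2)I$. Its Hilbert–Schmidt norm is at most $Cn\sqrt{p|J|}/m^2$.

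*The mixed parts.* For a coefficient vector $w$, put
$$h_t(x)=\sum_{j,a,b}w_{jab}e_a(x)U_{t-j,b}.$$
By (13), the variance of the $DU$ part in direction $w$ is at most
$$\frac1m\sum_t\int\operatorname E\big[h_t(x)^2\{u_t(x)^2+1\}\big]\,dx\le\frac Cm\sum_t\operatorname E\|h_t\|^2,$$
again by independence or Gaussianity. Now $\operatorname E\|h_t\|^2$ is the quadratic form in $w$ of a compression of $I_K\otimes\operatorname{Cov}(U_{t-1},\dots,U_{t-p})$. By (12), this matrix has Hilbert–Schmidt norm at most $L\sqrt{Kp}$. So the $DU$ part contributes at most $Cn\sqrt{Kp}/m$.

For the $UD$ part, group the terms by the time index $t'$ of the factor $D_{t'}$. The same argument applies with compressions of $I_K\otimes\operatorname{Cov}(U_{t'+1},\dots,U_{t'+p})$. This proves (11).

By independence of $Z$ and $Z'$, we have $\operatorname E\langle Z,Z'\rangle=\|\mu\|^2$ and
$$\operatorname{Var}\langle Z,Z'\rangle=2\langle\mu,\Gamma\mu\rangle+\|\Gamma\|_2^2\le C\big(nT\|\mu\|^2+n^2T^2\big).$$
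Reject when $\langle Z,Z'\rangle\ge C_3nT$, with $C_3$ large. By Chebyshev's inequality, the type I error is at most $1/4$, and so is the type II error whenever $\|\mu\|^2\ge2C_3nT$.

Condition (3) gives $\|\mu\|^2\ge N^2(Q_p^2-LK^{-2s})$. Therefore
$$\rho^2_{\rm ind}\le C\Big(\frac Tn+K^{-2s}\Big)\le C\Big(\frac{\sqrt p}{n}+R\sqrt K+K^{-2s}\Big)\le C\Big(\frac{\sqrt p}{n}+R^{4s/(4s+1)}\Big).\qquad∎$$
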